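\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,fullpage}
\usepackage{thmtools,thm-restate}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sign}{\operatorname{sign}}

\title{A nearly cubic lower bound for distance compression\\ with monotone Hamming decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leroux and Rademacher compress unit vectors into binary strings by composing random sign features, and recover each distance as a monotone function of a Hamming distance. We prove lower bounds for all sketches that are decoded in this way, including those tailored to the data. For \emph{every} set of $n$ points in $\R^d$, a code whose Hamming distances correctly order any two Euclidean distances of ratio greater than $2$ needs $\Omega\bigl(\log^3 n/(d^2(\log\log n)^4)\bigr)$ bits per point. For the integers $1,\dots,n$ we construct such a code with $O\bigl((\log n/\log\log n)^3\bigr)$ bits per point, so there the bound is sharp up to one factor $\log\log n$.

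We also treat relative error $\epsilon$ on an $m$-net of the sphere $S^{d-1}$, for all $d\ge2$, assuming $\log(1/m)\ge C\log^3(2/\epsilon)$. Monotone decoding then needs $d\epsilon^{-2}\log^3(1/m)$ bits per point, up to a power of $\log(\epsilon^{-1}\log(1/m))$. A sharper analysis of deep random features shows that they achieve $O(d\epsilon^{-2}\log^3(1/m))$ in this range, so they are nearly optimal among such sketches in every dimension.
\end{abstract}

\section{Introduction}

Binary codes are a standard way to store a point set when only its distances matter. Each point $x\in S\subset\R^d$ is replaced by a string $\varphi(x)\in\{-1,1\}^N$, and two points are compared through the Hamming distance
\[
H(x,y)=\tfrac12\bigl(N-\langle\varphi(x),\varphi(y)\rangle\bigr).
\]
We call $N$ the \emph{length} of the code. We call $\varphi$ a \emph{monotone $\epsilon$-sketch} if some nondecreasing function $G$ satisfies $\bigl|G(H(x,y))-\|x-y\|^2\bigr|\le\epsilon\|x-y\|^2$ for all $x,y\in S$.

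Leroux and Rademacher \cite{LR} showed that a composition $\varphi_\ell$ of $\ell$ random sign maps is such a sketch. For $n$ points of $S^{d-1}$ with minimum distance $m$, and for $\epsilon<\min_{x\ne y}(1-|\langle x,y\rangle|)$, they obtain length
\[
O\bigl(\epsilon^{-2}\log n\,(\log\tfrac1m)^{2\log_2(\pi/\sqrt2)}\bigr),\qquad 2\log_2(\pi/\sqrt2)\approx2.303 .
\]
They compare this with a communication lower bound \cite{MWY} that is linear in $\log\frac1m$, and ask whether a variant of their method has a smaller exponent.

The most promising place to look for savings is low dimension. Random projection pays the factor $\log n$ because of large, nearly equilateral subsets, and a circle has none. One may also let the code depend on $S$. We show that neither helps much. When $n=1/m$ points are spread over a circle and $\epsilon$ is fixed, $(\log n)^{3-o(1)}$ bits per point are necessary.

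Our bounds use only the order of the distances. Let $\kappa>1$. Following \cite{ABD}, we call $\varphi$ \emph{$\kappa$-ordinal} if for all $x,y,z,w\in S$, not necessarily distinct,
\[
\|z-w\|>\kappa\|x-y\|\quad\Longrightarrow\quad H(z,w)>H(x,y).
\]
We call $\varphi$ \emph{$\kappa$-ranking} if this holds whenever $z=x$. This says that sorting by Hamming distance from a point ranks its neighbors correctly up to the factor $\kappa$. Either property forces $\varphi$ to be injective. For $\epsilon\le1/2$, a monotone $\epsilon$-sketch is $(1+2\epsilon)$-ordinal, because $\frac{1+\epsilon}{1-\epsilon}\le(1+2\epsilon)^2$.

Our main result applies to every point set. Throughout, $c$ and $C$ denote positive absolute constants.

\begin{restatable}{theorem}{everyset}\label{thm:every}
Let $S\subset\R^d$ be any set of $n\ge16$ points, let $\kappa\ge2$, and let $\varphi:S\to\{-1,1\}^N$.
\begin{enumerate}[label=(\roman*)]
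\item If $\varphi$ is $\kappa$-ordinal, then $\displaystyle N\ge\frac{c\log^3n}{(d\log\kappa)^2(\log\log n)^4}$.
\item If $\varphi$ is $\kappa$-ranking, then $\displaystyle N\ge\frac{c\log^3n}{(d\log\kappa+\log\log n)^2(\log\log n)^4}$.
\end{enumerate}
\end{restatable}

The proof is in Section~\ref{sec:every}. For sets that fill the sphere we also obtain the dependence on the accuracy.

\begin{restatable}{theorem}{netbound}\label{thm:net}
Let $d\ge2$ and $0<\epsilon\le1$, and suppose that $L=\log(1/m)\ge C\log^3(2/\epsilon)$. Let $S\subset S^{d-1}$ be a finite set such that every point of $S^{d-1}$ is within distance $m$ of $S$. Then every $(1+\epsilon)$-ordinal map $\varphi:S\to\{-1,1\}^N$ has
\[
N\ge\frac{c\,d\,L^3}{\epsilon^2\log^5(L/\epsilon)}.
\]
For $d\ge10$ the exponent $5$ can be replaced by $4$.
\end{restatable}

Some relation between $m$ and $\epsilon$ is needed here. On the circle, $O(1/(\epsilon m))$ equally spaced half-planes give a monotone $\epsilon$-sketch of any $m$-separated set, and this is less than $\epsilon^{-2}$ when $\epsilon\ll m$. In particular, Theorem~\ref{thm:net} does not cover the range $\epsilon<m^2$ in which the theorem of \cite{LR} is stated. However, the maps of \cite{LR} do not need that restriction, and their exponent can be lowered to $2$.

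\begin{restatable}{theorem}{deepbound}\label{thm:deep}
Let $0<m\le1/2$ and $\ell=\lceil\log_2\log_2\frac4m\rceil$. The widths of the layers of $\varphi_\ell$ can be chosen to give either of the following guarantees for the monotone decoder \eqref{eq:decoder}.
\begin{enumerate}[label=(\roman*)]
\item Let $1<\kappa\le1/m$ and $n\ge2$. The length is $O\bigl(\log^2(1/m)\log n/\log^2\kappa\bigr)$. For any $n$ points of $S^{d-1}$ with pairwise distances at least $m$, with probability at least $1-1/n$ all squared distances are recovered within a factor $\kappa$. In that event $\varphi_\ell$ is $\kappa$-ordinal on these points.
\item Let $0<\epsilon\le1$. The length is $O\bigl(d\epsilon^{-2}\log^2\frac1m\,\log\frac1{\epsilon m}\bigr)$. With probability at least $1-(\epsilon m)^d$, the squared distance is recovered within a factor $1+\epsilon$ simultaneously for all $x,y\in S^{d-1}$ with $\|x-y\|\ge m$.
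\end{enumerate}
\end{restatable}

A maximal $m$-separated subset of $S^{d-1}$ has $\log n=\Theta(dL)$. On it, Theorem~\ref{thm:net} reads $N\ge c\,\epsilon^{-2}L^2\log n/\log^5(L/\epsilon)$. So in no dimension can a monotone sketch have an exponent of $\log\frac1m$ below $2$ for all $m$ and $\epsilon$.

Theorem~\ref{thm:every} also gives near-optimality instance by instance. Suppose that $S\subset S^{d-1}$ has minimum distance $m\in[n^{-A/d},1/2]$. Then for $\kappa=2$ the length of $\varphi_\ell$, which never looks at $S$, is within a factor $O(A^2(\log\log n)^4)$ of the shortest $2$-ordinal code for that particular $S$.

Finally, at least three of the four factors $\log\log n$ in Theorem~\ref{thm:every}(i) cannot be removed.

\begin{restatable}{theorem}{linebound}\label{thm:line}
For $n\ge16$, the set $\{1,\dots,n\}\subset\R$ has a $2$-ordinal code of length $O\bigl((\log n/\log\log n)^3\bigr)$.
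\end{restatable}

\subsection{The maps $\varphi_\ell$ and their decoder}

We recall the construction of \cite{LR}, without its normalization. Fix widths $D_0=d,D_1,\dots,D_\ell=N$, and let $Z_j$ be independent $D_j\times D_{j-1}$ matrices of independent standard Gaussians. Put $\varphi_0(x)=x$ and $\varphi_j(x)=\sign(Z_j\varphi_{j-1}(x))$. The sign is taken coordinatewise, with $\sign0=1$. Let $q(p)=\sin^2(\pi p/2)$ on $[0,1]$, and let $q_j$ be its $j$-th iterate. The estimate of $\|x-y\|^2$ is
\begin{equation}\label{eq:decoder}
4\,q_\ell\bigl(H(x,y)/N\bigr).
\end{equation}
This is the estimate $2-2g_\ell(1-2H/N)$ of \cite{LR}, since their function $g(t)=\sin(\pi t/2)$ satisfies $g(1-2p)=1-2q(p)$.

\subsection{Intuition behind the lower bound}

Consider $S=\{1,\dots,n\}$ and ignore factors $\log\log n$. The Hamming distance must grow through $\log n$ scales while staying between $1$ and $N$. At a typical scale it is therefore confined to a window of relative width $\eta\approx1/\log n$. If $S$ contained a large simplex at such a scale, its image would be nearly equilateral, and Alon's rank bound (Lemma~\ref{lem:alon}) would give $N\gtrsim\eta^{-2}\log n$.

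We replace the missing simplex by differences $\varphi(x)-\varphi(x')$ of close pairs. A distant point $y$ sees $x$ and $x'$ in the same window, so $\varphi(y)$ is nearly orthogonal to the difference, while $\varphi(x)$ is not. The difference is not short, because the Hamming distance changes so slowly from scale to scale. Thus pairs separated at many different scales all enter one matrix that is close to the identity. The rank bound then gives $\eta^{-2}\log n\approx\log^3n$.

For this to work, we must first discard points until no distance falls in an unusually wide window. When $\epsilon$ is small, wide windows could a priori occur at every scale. For $d\ge10$ we exclude this by a Fourier argument. For $d\le9$ we avoid them by passing to a sparse Cantor set.

\subsection{Previous bounds for binary and ordinal embeddings}

One layer of signs is the hyperplane hashing of \cite{Cha}. Binary embeddings with \emph{additive} error have been studied extensively; see \cite{OR} for upper bounds and \cite{YCP,DS} for lower bounds on oblivious maps. Those lower bounds are of order $\log n$ at constant accuracy. Ordinal embeddings into Euclidean spaces are studied in \cite{BL,ABD}, and their ranking version in \cite{CI}. Dimension bounds for real coordinates cannot apply to subsets of the line, which embed isometrically in dimension one. For $\{1,\dots,n\}$ and constant $\kappa$, we know of no earlier lower bound on the length beyond the trivial $\Omega(\log n)$.

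The rank bound that we use, and its application to dimension reduction, are due to Alon \cite{Alon03,Alon09}. The Fourier step is a quantitative form of Schoenberg's observation that radial positive definite functions are differentiable in high enough dimension \cite{Sch}. The code in Theorem~\ref{thm:line} is a binary analogue of a snowflake embedding \cite{Ass,Tal,GK}, with exponent about $\log\log n/\log n$. It uses parity hashing as in \cite{KOR,MPP}, and the local lemma in the spirit of \cite{NN}.

\subsection{Distance compression beyond monotone decoders}

A decoder that may inspect both strings needs only $O(d\log\frac1{\epsilon m})$ bits per point of the sphere, obtained by rounding to a net. Indyk and Wagner \cite{IW} determine the optimal size when the whole set is compressed at once. So our bounds measure the cost of decoding through the Hamming distance, which on a net is a factor of about $\epsilon^{-2}\log^2\frac1m$. The proofs rely on monotonicity. We do not know whether a non-monotone function of the Hamming distance can do substantially better.

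\subsection{Outline of the paper}

Section~\ref{sec:every} proves the main lemma and Theorem~\ref{thm:every}. Section~\ref{sec:net} derives Theorem~\ref{thm:net} from the same lemma. Sections~\ref{sec:deep} and~\ref{sec:line} contain the two upper bounds. Three technical lemmas are proved in the appendix.

\subsection{Notation and preliminaries}

Logarithms are natural unless a base is shown. Unnumbered constants may change from line to line, and $\asymp$ means equality up to absolute constant factors. By comparing volumes, a ball of radius $R$ in $\R^d$ contains at most $(1+2R/r)^d$ points with pairwise distances at least $r$. The matrix in the following result need not be symmetric.

\begin{lemma}[\cite{Alon03,Alon09}]\label{lem:alon}
Let $M^{-1/2}\le\eta<1/4$. A real $M\times M$ matrix with diagonal entries $1$ and all other entries in $[-\eta,\eta]$ has rank at least $c\log M/(\eta^2\log(1/\eta))$.
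\end{lemma}

\section{The lower bound for arbitrary point sets}\label{sec:every}

Both lower bounds rest on the following lemma.

\begin{lemma}\label{lem:main}
Let $0<\gamma\le1/2$ and $0<\eta\le1/20$, and let $J,s$ be positive integers. Let $T\subset\R^d$ be finite and let $\varphi:T\to\{-1,1\}^N$ be injective. Assume the following.
\begin{enumerate}[label=(\alph*)]
\item Any two nonzero values of $H$ on $T$ have ratio at most $2^J$.
\item For each $y\in T$, the distances from $y$ to the other points of $T$ lie in at most $s$ intervals of the form $(r/2,r]$.
\item If $x,x',y\in T$, $x\ne y$ and $\|x-x'\|\le\gamma\|x-y\|$, then $|H(y,x')-H(y,x)|\le\eta H(y,x)$.
\item $\log|T|\ge C_1J\bigl(d\log(1/\gamma)+\log(s/\eta)\bigr)$, where $C_1$ is a large absolute constant.
\end{enumerate}
Then $\displaystyle N\ge\frac{c\log|T|}{J\eta^2\log(1/\eta)}$.
\end{lemma}

\begin{proof}
First we pass to a subset on which $H$ is constant up to a factor $4$. Work in the metric space $(T,H)$. Let $R_0$ be its diameter and put $R_i=2^{-i}R_0$. By (a), balls of radius $R_{J+1}$ are single points. Let $T_0$ be a largest subset that, for some $0\le i\le J$, lies in a ball of radius $R_i$ and has pairwise distances greater than $R_{i+1}$. For each $i\le J$, every ball of radius $R_i$ is then covered by $|T_0|$ balls of radius $R_{i+1}$. Hence $|T_0|\ge|T|^{1/(J+1)}$. Any two nonzero values of $H$ on $T_0$ have ratio at most $4$.

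Next we choose the close pairs. For $x\in T_0$, let $x'$ be a point of $T_0\setminus\{x\}$ nearest to $x$ in the Euclidean norm. Say that $x$ \emph{conflicts with} $y\in T_0\setminus\{x\}$ if $\|x-x'\|>\gamma\|x-y\|$. Fix $y$ and $r$. The points $x$ that conflict with $y$ and have $\|x-y\|\in(r/2,r]$ are more than $\gamma r/2$ apart, so there are at most $(5/\gamma)^d$ of them. By (b), at most $\Delta=s(5/\gamma)^d$ points conflict with $y$.

Join two points of $T_0$ if either conflicts with the other. This graph has average degree at most $2\Delta$, so it has an independent set $U$ with $|U|\ge|T_0|/(2\Delta+1)$. By (d),
\[
\log|U|\ge\frac{\log|T|}{2J}-\log(3\Delta)\ge\frac{\log|T|}{4J}\ge2\log\frac1\eta .
\]

Finally, for $x,y\in U$ define
\[
A_{yx}=\frac{H(y,x')-H(y,x)}{H(y,y')}=\frac{\langle\varphi(y),\varphi(x)-\varphi(x')\rangle}{2H(y,y')}.
\]
The second expression shows that $A$ has rank at most $N$. The first gives $A_{yy}=1$. If $x\ne y$, then $x$ does not conflict with $y$, so (c) gives $|A_{yx}|\le\eta H(y,x)/H(y,y')\le4\eta$. Lemma~\ref{lem:alon} completes the proof.
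\end{proof}

To prove Theorem~\ref{thm:every}, we find a subset of $\sqrt n$ points on which (c) holds.

\everyset*

\begin{proof}
Put $\nu=\log\log n$. Let $\Lambda=d\log\kappa$ in case (i) and $\Lambda=d\log\kappa+\nu$ in case (ii). We must show that $N\ge c\log^3n/(\Lambda^2\nu^4)$.

Injectivity gives $N\ge\log_2n$. After decreasing $c$, we may therefore assume that $n$ and $\log n/(\Lambda\nu)$ both exceed any prescribed absolute constant. We may also assume $N\le\log^3n$, so that $\log N\le3\nu$. Let $0<\eta\le1/20$, to be chosen below.

The \emph{scale} of a distance $r>0$ is the integer $t$ with $\kappa^{t-1}<r\le\kappa^t$. For $y\in S$ define
\[
h_y(t)=\begin{cases}
\max\{H(z,w):z,w\in S,\ \|z-w\|\le\kappa^t\}&\text{in case (i)},\\
\max\{H(y,w):w\in S,\ \|y-w\|\le\kappa^t\}&\text{in case (ii)}.
\end{cases}
\]
This function is nondecreasing, with values in $\{0,\dots,N\}$. If $\|x-y\|$ has scale $t$, then
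\begin{equation}\label{eq:window}
1+h_y(t-2)\le H(y,x)\le h_y(t).
\end{equation}
Say that $y$ \emph{sees} $t$ if its distance to some point of $S$ has scale $t$. By \eqref{eq:window}, distinct scales of the same parity give distinct values of $H(y,\cdot)$. So $y$ sees at most $2N$ scales.

Call $t$ \emph{steep for $y$} if $1+h_y(t+1)>(1+\eta)(1+h_y(t-3))$. By telescoping,
\[
\sum_t\log\frac{1+h_y(t+1)}{1+h_y(t-3)}\le4\log(N+1),
\]
so at most $B=C\nu/\eta$ scales are steep for $y$.

Suppose that the scale $t$ of $\|x-y\|$ is not steep for $y$, and that $\|x-x'\|\le\|x-y\|/2$. Since $\kappa\ge2$, the distance $\|x'-y\|$ has scale $t-1$, $t$ or $t+1$. By \eqref{eq:window}, both $H(y,x)$ and $H(y,x')$ lie in $[1+h_y(t-3),\,h_y(t+1)]$, so they differ by at most $\eta H(y,x)$. Thus (c) holds with $\gamma=1/2$ on any $T\subset S$ such that
\begin{equation}\label{eq:nosteep}
\text{for all distinct $x,y\in T$, the scale of $\|x-y\|$ is not steep for $y$.}
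\end{equation}

By Lemma~\ref{lem:color}, for each $t$ there is a coloring $\chi_t$ of $S$ with $Q=\lfloor(9\kappa)^d\rfloor$ colors in which points whose distance has scale $t$ get different colors. In case (i) the steep scales do not depend on $y$. Passing to a largest color class for each of them gives a set $T$ that satisfies \eqref{eq:nosteep} and has $|T|\ge nQ^{-B}$.

In case (ii) we choose $T$ at random. Mark each scale $t$ with probability $1/(2N)$ and draw a uniform color $c_t$, all independently. Put $y$ in $T$ if both of the following hold:
\begin{itemize}
\item every scale that $y$ sees and that is steep for $y$ is marked;
\item $\chi_t(y)=c_t$ for every marked scale $t$ that $y$ sees.
\end{itemize}
If $x,y\in T$ violated \eqref{eq:nosteep} at scale $t$, then $t$ would be marked and seen by both points. This would give $\chi_t(x)=\chi_t(y)$, which is impossible.

A point $y$ belongs to $T$ if, among the scales that it sees, exactly the steep ones are marked and each of these has $c_t=\chi_t(y)$. This has probability at least
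\[
(2NQ)^{-B}\bigl(1-\tfrac1{2N}\bigr)^{2N}\ge\tfrac14(2NQ)^{-B}.
\]

In both cases we obtain a set $T$ satisfying \eqref{eq:nosteep} with $\log|T|\ge\log n-C_2\Lambda\nu/\eta$. Take
\[
\eta=2C_2\Lambda\nu/\log n,
\]
which is at most $1/20$ by our initial assumptions. Then $|T|\ge\sqrt n$. Conditions (a) and (b) hold with $J=\lceil\log_2N\rceil\le C\nu$ and $s=2N\lceil\log_2\kappa+2\rceil$. Also $\log(1/\eta)\le C\nu$. The right side of (d) is therefore at most $C\nu(\Lambda+\nu)$, which is at most $\frac12\log n$ by the initial assumptions. Lemma~\ref{lem:main} gives $N\ge c\log n/(\nu^2\eta^2)$, as required.
\end{proof}

\section{The lower bound for nets of the sphere}\label{sec:net}

We now apply Lemma~\ref{lem:main} with windows that are narrower by a factor $\epsilon$.

\netbound*

\begin{proof}
Put $K=L/\epsilon$. By taking the constant in the hypothesis large, we may assume that $L$ and $L/\log^3K$ exceed any prescribed absolute constant, and that $m^{1/5}\le\epsilon/1000$. We may also assume $N\le dK^3$.

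\emph{Extension to the sphere.} Give each point of $S^{d-1}$ the string of its nearest point in $S$, breaking ties by a fixed order. This extension is measurable. Let
\[
h(u)=\max\{H(x,y):x,y\in S^{d-1},\ \|x-y\|\le e^u\}.
\]
We claim that
\begin{equation}\label{eq:window2}
h(u-2\epsilon)<H(z,w)\le h(u)\qquad\text{whenever }\|z-w\|=e^u\ge m^{2/3}.
\end{equation}
Indeed, rounding to $S$ changes a distance by at most $2m$. If $\|x-y\|\le e^{u-2\epsilon}$, then
\[
(1+\epsilon)(\|x-y\|+2m)\le(1-\epsilon/3)e^u+4m<e^u-2m,
\]
so the ordinal property applies to the rounded points.

\emph{The range of $h$.} Let $D=h(-0.6L)$. By Lemma~\ref{lem:cap}, the sphere contains at least $e^d$ points with pairwise distances in $[m^{2/3},m^{0.6}]$. Their strings are distinct by \eqref{eq:window2}, and they lie in a Hamming ball of radius $D$. Hence $d\le D\log(eN/D)\le2\sqrt{DN}$. Since $d\ge N/K^3$, we conclude that
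\begin{equation}\label{eq:range}
N/(4K^6)\le h(u)\le N\qquad\text{for all }u\ge-0.6L.
\end{equation}

\emph{Reduction to Lemma~\ref{lem:main}.} Let $I=[-L/2,-L/4]$ and $\eta=C_3(\log K)/K$, where $C_3$ is a large absolute constant. We have $\eta\le1/20$ because $K$ is large. Call $u\in I$ \emph{flat} if $h(u+\epsilon)\le(1+\eta)h(u-3\epsilon)$. Call a finite set $T\subset S^{d-1}$ flat if $\log\|x-y\|$ is a flat point of $I$ for all distinct $x,y\in T$.

A flat set satisfies (b) with $s=\lceil L\rceil$. By \eqref{eq:window2} and \eqref{eq:range}, it satisfies (a) with $J\le C\log K$. It also satisfies (c) with $\gamma=\epsilon/2$. To see this, let $\|x-y\|=e^u$ and $\|x-x'\|\le\epsilon e^u/2$. Then $\log\|x'-y\|$ is within $\epsilon$ of $u$, so both $H(y,x)$ and $H(y,x')$ lie in $[h(u-3\epsilon),h(u+\epsilon)]$. Therefore
\begin{equation}\label{eq:reduction}
N\ge\frac{cK^2\log|T|}{\log^4K}\qquad\text{for every flat $T$ with }\log|T|\ge Cd\log^2K.
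\end{equation}
It remains to find a large flat set.

\emph{The case $d\le9$.} By monotonicity and \eqref{eq:range},
\[
\int_I\log\frac{h(u+2\epsilon)}{h(u-4\epsilon)}\,du\le6\epsilon\log(4K^6).
\]
If $C_3$ is large, then $h(u+2\epsilon)\le(1+\eta)h(u-4\epsilon)$ on a subset of $I$ of measure at least $L/8$. From this subset choose greedily $u_1>\dots>u_p$, at distance at least $1$ from the ends of $I$ and with gaps at least $\log(10/\epsilon)$. We can take $p\ge cL/\log K$. Every number within $\epsilon$ of some $u_i$ is flat.

Let $T$ consist of the $2^p$ points of a great circle at the angles $\sum_ib_ie^{u_i}$, with $b\in\{0,1\}^p$. If two sequences first differ at $i$, the angle between their points is within a factor $1\pm\epsilon/9$ of $e^{u_i}$. This angle is at most $2m^{1/4}$, so the logarithm of the chord is within $\epsilon$ of $u_i$. Thus $T$ is flat, and \eqref{eq:reduction} gives $N\ge cK^2L/\log^5K$.

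\emph{The case $d\ge10$.} Map the torus $(\R/2\pi\Z)^5$ into $S^9\subset S^{d-1}$ by
\[
\Gamma(v)=5^{-1/2}(\cos v_1,\sin v_1,\dots,\cos v_5,\sin v_5).
\]
Let $v$ be uniform on the torus and let $\omega$ be independent and uniform on $S^4$. Put
\[
k(u)=\E\,H\bigl(\Gamma(v),\Gamma(v+\sqrt5\,e^u\omega)\bigr).
\]
The squared distance between these two points is $\frac45\sum_i\sin^2(\sqrt5\,e^u\omega_i/2)$, which lies between $e^{2u}(1-e^{2u})$ and $e^{2u}$. For $-0.55L\le u\le-0.2L$ the distance is therefore in $[e^{u-\epsilon},e^u]$. For these $u$, \eqref{eq:window2} and \eqref{eq:range} give
\begin{equation}\label{eq:hk}
N/(4K^6)\le h(u-3\epsilon)\le k(u)\le h(u).
\end{equation}

Let $\sigma_t=\max_{|u-t|\le4}|(\log k)'(u)|$, and consider the integers $t\in[-L/2,-L/4+1]$. By Lemma~\ref{lem:smooth} and \eqref{eq:hk}, the sum of $\sigma_t$ over these integers is at most $C_4\log K$. Call $t$ \emph{exceptional} if $\sigma_t>40C_4(\log K)/L$. At most $L/40$ of the integers are exceptional. If $t$ is not exceptional and $u\in(t-1,t]\cap I$, then \eqref{eq:hk} gives
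\[
\frac{h(u+\epsilon)}{h(u-3\epsilon)}\le\frac{k(u+4\epsilon)}{k(u-3\epsilon)}\le e^{7\epsilon\sigma_t}\le1+\eta,
\]
provided that $C_3$ is large compared to $C_4$. So $u$ is flat.

By Lemma~\ref{lem:cap}, there are at least $e^{dL/5}$ points of the sphere with pairwise distances in $[m^{1/2},m^{1/4}]$. For each exceptional $t$, apply Lemma~\ref{lem:color} with $\kappa=e$ and $r=e^t$, and keep a largest color class. Each step loses a factor at most $(9e)^d\le e^{4d}$. The remaining set $T$ is flat and has $\log|T|\ge dL/10$. Now \eqref{eq:reduction} gives $N\ge c\,dLK^2/\log^4K$.
\end{proof}

\section{The recovery of distances from $\varphi_\ell$}\label{sec:deep}

The analysis in \cite{LR} follows additive errors forward through the layers. We instead follow relative errors backward through the decoder, where each layer at most doubles them.

\deepbound*

\begin{proof}
(i) Put $\delta=2^{-\ell-1}\log\kappa$, which is at most $1/2$. With $C_5$ a large constant, choose
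\begin{equation}\label{eq:widths}
D_j=\bigl\lceil C_5(\ell-j+1)\,\delta^{-2}\,m^{-2^{1-j}}\log n\bigr\rceil,\qquad1\le j\le\ell.
\end{equation}
Since $2^\ell\asymp\log(1/m)$ and $m^{-2^{1-\ell}}\le4$, the length $D_\ell$ is as claimed.

For distinct points $x,y$ of the set, let $p_0=\|x-y\|^2/4$. For $j\ge1$, let $p_j$ be the fraction of coordinates in which $\varphi_j(x)$ and $\varphi_j(y)$ differ. For every $j\ge0$, the angle $\theta$ between $\varphi_j(x)$ and $\varphi_j(y)$ satisfies $p_j=\sin^2(\theta/2)$, and a Gaussian hyperplane separates them with probability $\theta/\pi$. So, given the earlier layers, $D_jp_j$ is binomial with $D_j$ trials and success probability $F(p_{j-1})$, where
\[
F(p)=q^{-1}(p)=\tfrac2\pi\arcsin\sqrt p\ \ge\ \tfrac2\pi\sqrt p .
\]

Let $\mathcal E_j$ be the event that $e^{-\delta}\le p_j/F(p_{j-1})\le e^\delta$ for all pairs. On $\mathcal E_j$ we have $\pi^2p_j\ge\sqrt{\pi^2p_{j-1}}$. Since $\pi^2p_0\ge m^2$, induction shows that on $\mathcal E_1\cap\dots\cap\mathcal E_{j-1}$,
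\[
F(p_{j-1})\ge2\pi^{-2}m^{2^{1-j}}.
\]
By the Chernoff bound, a binomial variable of mean $\mu$ leaves $[e^{-\delta}\mu,e^\delta\mu]$ with probability at most $2e^{-\delta^2\mu/12}$. A union bound over the pairs shows that, given the earlier events, $\mathcal E_j$ fails with probability at most $n^{-2(\ell-j+1)}$. Hence all the events hold with probability at least $1-1/n$.

The derivative of $\log q(p)$ with respect to $\log p$ is $\pi p\cot(\pi p/2)$, which lies in $[0,2]$ for $0<p\le1$. So $\log q_j(p)$ is a $2^j$-Lipschitz function of $\log p$. Since $q_{j-1}(p_{j-1})=q_j(F(p_{j-1}))$, we obtain
\[
\bigl|\log q_\ell(p_\ell)-\log p_0\bigr|\le\sum_{j=1}^\ell\bigl|\log q_j(p_j)-\log q_j(F(p_{j-1}))\bigr|\le\sum_{j=1}^\ell2^j\delta\le\log\kappa .
\]
This is the stated accuracy. The ordinal property follows because the decoder is increasing and vanishes at $0$.

(ii) Use \eqref{eq:widths} with $\kappa=1+\epsilon$ and $n=\lceil(\epsilon m)^{-C_6d}\rceil$, and let $\mathcal E_j$ refer to all pairs of the sphere at distance at least $m$.

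For the first layer we use the theorem on relative approximations \cite{LLS,HS}. For a family of sets of VC dimension $V$, take at least $C(V\log\frac1p+\log\frac1\zeta)/(\delta^2p)$ independent samples. Then with probability at least $1-\zeta$, every member of probability at least $p$ has empirical frequency within a factor $1\pm\delta/2$ of its probability. The sets $\{z:\sign\langle z,x\rangle\ne\sign\langle z,y\rangle\}$ form a family of VC dimension $O(d)$, and those with $\|x-y\|\ge m$ have Gaussian measure at least $m/\pi$. So $\mathcal E_1$ fails with probability at most $n^{-2}$.

By Sauer's lemma, $\varphi_1$ takes at most $(eD_1/d)^d$ values. Since $D_1/d\le C\,C_6(\epsilon m)^{-5}$, this is at most $n$ when $C_6$ is large. The later layers depend on a point only through $\varphi_1$, so the rest of the proof of (i) applies unchanged.
\end{proof}

\section{The construction of shorter codes for the line}\label{sec:line}

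We describe a point by the set of intervals that contain it, using slightly more intervals at each larger scale. We then compress this set by parity hashing.

\linebound*

\begin{proof}
We may assume that $n$ is large, since the unary code handles bounded $n$. With $C_7$ a large constant, put
\[
\lambda=\lceil\log_2n\rceil,\qquad a=\Bigl\lceil\frac{2\lambda}{\log_2\lambda}\Bigr\rceil,\qquad N=\lceil C_7a^3\rceil,\qquad b_j=\bigl\lceil\lambda^{5/4}2^{j/a}\bigr\rceil\quad(0\le j\le\lambda).
\]
Then $\lambda^{5/4}\le b_j\le2\lambda^{7/4}$, and $b_j\le2\cdot2^{(j-t)/a}b_t$ for all $j,t$.

An interval \emph{of level $j$} is an interval $[z,z+2^j)$ with $z\in(2^j/b_j)\Z$ that meets $[1,n]$. Order all these intervals by decreasing level, and from left to right within a level. Assign each of them independently to a uniformly random bucket in $\{1,\dots,N\}$. Let the $k$-th coordinate of $\varphi(x)$ be $-1$ if bucket $k$ holds an odd number of intervals containing $x$, and $1$ otherwise.

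\emph{Counting intervals.} Fix $x<y$, and put $r=y-x$ and $t=\lceil\log_2r\rceil$. Let $A$ be the set of intervals that contain exactly one of $x,y$. Then $H(x,y)$ is the number of buckets that hold an odd number of members of $A$. The number of members of level $j$ is at most $2b_j$, and is within $2$ of $2b_j\min(1,r2^{-j})$. So $|A|$ is within $2(\lambda+1)$ of
\[
V(r)=2\sum_{j=0}^\lambda b_j\min(1,r2^{-j}).
\]
The function $V$ is nondecreasing, and its term $j=t$ shows that
\begin{equation}\label{eq:gap}
V(r)-V(r/2)\ge b_t/2.
\end{equation}

Let $A_0$ consist of the members of $A$ of level greater than $t-a$. For $1\le i\le t/a$, let $A_i$ consist of those with level in $(t-(i+1)a,\,t-ia]$. There are at most $\log_2\lambda$ such layers. The levels above $t$ contribute $O(b_t)$ members in total, so
\[
|A_i|\le5\cdot2^{-i}ab_t,\qquad|A|\le10ab_t=o(N).
\]

\emph{Concentration.} Reveal the buckets of the members of $A$ in order, and let $X_s$ be the number of odd buckets after $s$ steps. Step $s$ decreases this number by one with probability $X_{s-1}/N$, and otherwise increases it by one. Put $\beta=1-2/N$. The variables $\xi_s=X_s-\beta X_{s-1}-1$ are martingale differences, with $|\xi_s|\le2$ and conditional variance at most $4|A|/N$. Solving the recursion gives
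\[
H(x,y)=\mu(|A|)+\beta^{|A|}\sum_iY_i,\qquad\mu(z)=\tfrac N2(1-\beta^z),
\]
where $Y_i$ is the sum of $\beta^{-s}\xi_s$ over the steps that belong to $A_i$. For $0\le z\le N/4$ we have $\beta^z\ge1/2$ and $1/2\le\mu'(z)\le2$.

The increments of $Y_i$ are bounded by $4$, and their conditional variances sum to at most
\[
\frac{16|A_i||A|}N\le v_i:=\frac{800\cdot2^{-i}b_t^2}{C_7a}.
\]
Freedman's inequality \cite{Fre} then gives $\mathbb P(|Y_i|\ge z)\le2\exp\bigl(-z^2/(2v_i+8z/3)\bigr)$. Put $E_i=3(i+1)a$, and call the event
\[
|Y_i|>2\sqrt{v_iE_i}+6E_i
\]
\emph{bad}. Its probability is at most $2e^{-E_i}$.

Suppose that no bad event occurs for any pair. If $C_7$ and then $n$ are large, every pair satisfies
\[
\bigl|H(x,y)-\mu(V(r))\bigr|\le Cb_t/\sqrt{C_7}+O(a\log^2\lambda+\lambda)\le b_t/10 .
\]
Since $b_j$ is nondecreasing, every pair at distance less than $r/2$ has Hamming distance at most $\mu(V(r/2))+b_t/10$. By \eqref{eq:gap}, $\mu(V(r))-\mu(V(r/2))\ge b_t/4$. Hence $\varphi$ is $2$-ordinal.

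\emph{Avoiding the bad events.} We use the following form of the local lemma \cite{MR}. Suppose that finitely many events are determined by independent variables. Suppose that for each event, the events sharing a variable with it, itself included, have total probability at most $1/8$. Then with positive probability none of them occurs.

A bad event is specified by $t$, $i$ and the set $A_0\cup\dots\cup A_i$, and we identify events with the same specification. It depends only on the buckets of the at most $N$ intervals in this set.

Fix $t$, $i$ and an interval $P$. If $P\in A$, then $x$ and $y$ are both within $2^t$ of the same endpoint of $P$. The set $A_0\cup\dots\cup A_i$ depends only on the cells that contain $x$ and $y$, when the line is cut at the endpoints of all intervals of level greater than $t-(i+1)a$. The number of cells meeting a window of length $2^{t+1}$ is at most
\[
1+\sum_{\substack{0\le j\le\lambda\\ j>t-(i+1)a}}\bigl(2^{t+1-j}b_j+1\bigr)\le N2^{(i+1)a}.
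\]
So at most $2N^24^{(i+1)a}$ bad events with these $t,i$ involve $P$. The total probability of all bad events that involve $P$ is therefore at most
\[
4(\lambda+1)N^2\sum_{i\ge0}(4e^{-3})^{(i+1)a}\le\frac1{8N},
\]
because $a/\log N\to\infty$. The local lemma applies.
\end{proof}

The factor $\log\log n$ between Theorems~\ref{thm:every}(i) and~\ref{thm:line} is exactly the factor $\log(1/\eta)$ in Lemma~\ref{lem:alon}. A $2$-ordinal code for $\{1,\dots,n\}$ of length $o((\log n/\log\log n)^3)$ would yield matrices as in that lemma with $\log M\ge c/\eta$ and rank $o(\eta^{-2}\log M)$. This would beat the rank obtained from random vectors.

\appendix
\section{Technical lemmas}

\begin{lemma}\label{lem:color}
Let $S\subset\R^d$ be finite, $r>0$ and $\kappa\ge2$. Then $S$ can be colored with at most $(9\kappa)^d$ colors so that points whose distance lies in $(r/\kappa,r]$ have different colors.
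\end{lemma}

\begin{proof}
Take as centers a maximal subset of $S$ with pairwise distances at least $r/(2\kappa)$. A ball of radius $2r$ contains at most $(1+8\kappa)^d$ centers. So we can color the centers greedily, with at most this many colors, so that distinct centers within distance $2r$ get different colors. Give each point the color of a nearest center. Two points with distance in $(r/\kappa,r]$ have distinct centers, and these centers are within distance $2r$.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $d\ge2$ and $0<r\le R\le1$. Then $S^{d-1}$ contains at least $(R/4r)^{d-1}$ points with pairwise distances in $[r,R]$.
\end{lemma}

\begin{proof}
By comparing volumes, a maximal $r$-separated subset of the ball of radius $R/4$ about the origin of $\R^{d-1}$ has at least this many points. On that ball, the map $z\mapsto(z,\sqrt{1-\|z\|^2})$ multiplies distances by a factor between $1$ and $2$.
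\end{proof}

\begin{lemma}\label{lem:smooth}
Let $\Phi:(\R/2\pi\Z)^5\to\{-1,1\}^N$ be measurable. Put
\[
k(u)=\tfrac14\,\E\bigl\|\Phi(v+\sqrt5\,e^u\omega)-\Phi(v)\bigr\|^2,
\]
where $v$ and $\omega$ are independent and uniform on the torus and on $S^4$. If $k(t_0)>0$ for an integer $t_0$, then $k$ is positive and continuously differentiable, and
\[
\sum_{t\in\Z,\ t>t_0}\ \max_{|u-t|\le4}\bigl|(\log k)'(u)\bigr|\le C\Bigl(1+\log\frac N{k(t_0)}\Bigr).
\]
\end{lemma}

\begin{proof}
The coordinate $\omega_1$ has density $\frac34(1-z^2)$ on $[-1,1]$. Hence
\[
\psi(s):=1-\E\cos(s\omega_1)=1-\frac{3(\sin s-s\cos s)}{s^3}.
\]
This function is positive for $s>0$, tends to $1$ at infinity, and equals $s^2/10+O(s^4)$ near $0$. Also $s\psi'(s)=3(1-\psi(s))-3(\sin s)/s$. It follows that
\[
\psi(s)\asymp\min(s^2,1),\qquad|s\psi'(s)|\le C\min(s^2,1/s).
\]

For $\xi\in\Z^5\setminus\{0\}$, put $s_\xi(u)=\sqrt5\,\|\xi\|e^u$ and $a_\xi=\frac12\|\widehat\Phi(\xi)\|^2$. Parseval's identity gives
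\[
k(u)=\sum_\xi a_\xi\,\psi(s_\xi(u)).
\]
The $a_\xi$ are nonnegative, summable and not all zero. So $k$ is positive, and the series can be differentiated term by term. For integers $t$ define
\[
w_t=\sum_\xi a_\xi\min\bigl(s_\xi(t)^2,\,1/s_\xi(t)\bigr),\qquad W_t=\sum_{i\le t}w_i .
\]
Summing geometric series gives $W_t\asymp\sum_\xi a_\xi\min(s_\xi(t)^2,1)$. For $|u-t|\le4$ we therefore have $k(u)\asymp W_t$ and $|k'(u)|\le Cw_t$. Consequently
\[
\max_{|u-t|\le4}\bigl|(\log k)'(u)\bigr|\le C\frac{w_t}{W_t}=C\Bigl(1-\frac{W_{t-1}}{W_t}\Bigr)\le C\log\frac{W_t}{W_{t-1}}.
\]
The sum over $t>t_0$ telescopes. Since $W_t\le CN$ for all $t$ and $W_{t_0}\ge c\,k(t_0)$, the lemma follows.
\end{proof}

\end{document}
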